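# Compositional Hardness of Code with Many Correct Solutions – An Extremal Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A large language model (LLM) can solve the parts of a coding task in one context, or each part can be given to a separate agent. Wolf, Rothberg, Shteyman and Shashua model the interference within one context as symmetric logit noise. They prove that it multiplies the number of generations needed by at least $e^{\Delta L/4}$, where $L$ is the solution length and $\Delta$ measures the noise, provided that the number $N$ of correct solutions is small. In this work, we determine how this gap depends on $N$. For $N\le e^{rL}$ we find the optimal exponent $\gamma(r)$, with a matching construction for every $r$. It starts at $\Delta$ and changes sign at a critical rate, above which a single context can be exponentially better than separate agents. We then remove the restriction on $N$ when the noise is exchangeable and the model is not overconfident. If the model also ranks its next tokens correctly and is confident in its first choice, composition raises the generation complexity to an explicit power larger than one, for any number of solutions and any length.

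## 1 Introduction

Code generation with LLMs is commonly paired with tests, so the cost of a task is the number of programs sampled before a correct one appears. Wolf et al. (2024) call this the generation complexity. They use it to compare one LLM instance that solves two sub-problems $x_1,x_2$ together with two instances that solve one each. Their main theorem states that, with probability at least $1-\delta$,

$$
L>c\ln\frac N\delta\quad\Longrightarrow\quad N(P,x)\ \ge\ N(P,x_1)\,N(P,x_2)\,e^{\Delta L/4}. \tag{1}
$$

Here $N(P,\cdot)$ is the generation complexity, $L$ is the minimal solution length, $N$ is the number of correct solutions, and $c,\Delta$ depend on the noise.

The condition on $N$ comes from a union bound, and it is restrictive. Every choice of a variable name or a comment multiplies $N$. Moreover, the reported constants are $c\approx200$ and correct-token probabilities of at most $0.9$. With these values, the hypotheses force $N(P,x_1)N(P,x_2)\ge e^{L/10}$, so (1) does not cover long sub-problems that the model solves well on their own.

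In this work, we ask how much of this condition is necessary, and obtain two answers.

First, we find the best possible form of (1) in its own noise model. If $N\le e^{rL}$, the optimal exponent is a function $\gamma(r)$ defined through a single decoding step (Theorem 1). It tends to $\Delta$ as $r\to0$ and vanishes at a rate $r^*>1/c$. Above $r^*$, the conclusion of (1) can fail by an exponential factor. The noise need not be bounded or continuous. When the noise is bounded and $\Delta$ is small enough, we identify the extremal problems and obtain $\gamma$ and $r^*$ in closed form (Theorem 2).

Second, we show that the count can be dropped under a condition on the model. The problems that reverse (1) are ones where correct solutions rely on tokens that the model considers unlikely. When this is excluded and the noise treats tokens alike, the exponential gap holds for any number of solutions (Theorem 3). Under a further ranking condition we prove a power law, $N(P,x)\ge\delta\,[N(P,x_1)N(P,x_2)]^\rho$ with $\rho>1$ (Theorem 4). This applies also to sub-problems with constant pass rates.

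## 2 Related Works

**Theoretical results on multi-agent decomposition:** The closest work is Wolf et al. (2024). We take from it the framework, the weighted noise, the constant $\Delta$ and the one-token bound (4). To our knowledge, (1) is the best previous bound in this model. Later analyses use coarser models. Xu et al. (2025) separate task, model and aggregator noise. Liu et al. (2026) study finite context together with lossy communication. Anchan and Sen (2026) weigh context degradation against the cost of handoffs. None of these models tracks logit noise over a set of correct solutions.

**Random weights on trees:** Correct solutions form a prefix tree, and their total probability under noise is the mass of a multiplicative cascade. Fractional moments are a classical tool for cascades (Kahane and Peyrière, 1976), and the growth rate on a homogeneous tree is well known (Biggins, 1977; Derrida and Spohn, 1988). Mallein (2013) treats time-dependent environments, and Barral and Jin (2020) treat general reference measures. These works take the tree and the law of the weights as given. We optimize over all trees and all weights that a noisy softmax can produce. Our construction uses the embedded Galton–Watson argument from this literature.

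**Reductions to a single step:** Matching a tensorized inequality with words of a fixed type is a standard method in information theory (Csiszár and Körner, 1981). The induction behind Theorems 3 and 4 is the policy comparison argument of dynamic programming (Howard, 1960). Our contribution there is the pair of one-step inequalities for a noisy softmax.

## 3 Framework

### 3.1 Generation Complexity

Fix a finite vocabulary $V$ with $|V|\ge2$. A problem $x$ consists of sub-problems $x_1,\dots,x_k$. Let $S_i$ be the prefix-free set of correct solutions to $x_i$ that have positive probability. As in Wolf et al., the correct solutions to $x$ are the concatenations $S=S_1\oplus\dots\oplus S_k$. We write $N=|S|$, and $L$ for the minimal length of a word in $S$.

For $y=y_1\oplus\dots\oplus y_k$, let $P_0(y)=\prod_iP(y_i\mid x_i)$ be its probability in separate contexts. Let $Q(y)=P(y\mid x)$ be its probability in a single context.

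**Definition 1.** The generation complexity of a problem is the reciprocal of the probability of sampling a correct solution. The *compositional gap* is

$$
G=\frac{N(P,x)}{\prod_iN(P,x_i)}=\frac{P_0(S)}{Q(S)}.
$$

Let $\pi=P_0(\cdot\mid S)$. We write $v\prec y$ when $v$ is a proper prefix of $y$. For a proper prefix $v$ of a solution, $p_v$ and $\pi_v$ denote the next-token distributions under $P_0$ and $\pi$. The support $A_v$ of $\pi_v$ is the set of *correct tokens* at $v$. Tokens of probability zero are allowed.

### 3.2 Screening Noise

The shared context adds a random vector $\xi_v\in\mathbb R^V$ to the logits at $v$. Thus

$$
Q(a\mid v)=p_v(a)R_{v,a},\qquad R_{v,a}=\frac{e^{\xi_v(a)}}{\sum_jp_v(j)e^{\xi_v(j)}}.
$$

Let $R(y)$ be the product of these ratios along $y$, and $R(y\mid v)$ the product from $v$ onward. Then

$$
\frac1G=\sum_{y\in S}\pi(y)R(y). \tag{2}
$$

The weighted noise against a token $a$ is

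$$
X_{v,a}=\frac{\sum_{j\ne a}p_v(j)\,\big(\xi_v(j)-\xi_v(a)\big)}{1-p_v(a)}. \tag{3}
$$

Let $\mathcal F_v$ be generated by the noise at the proper prefixes of $v$. Throughout, $\epsilon\in(0,\frac12)$, and $X$ is a symmetric random variable with $0<\mathbb E|X|<\infty$.

**Assumption 1.** For every $v$ and every $a\in A_v$, we have $p_v(a)\in[\epsilon,1-\epsilon]$, and the conditional law of $X_{v,a}$ given $\mathcal F_v$ is the law of $X$.

This is the hypothesis of Wolf et al. without boundedness or continuity. The conditioning makes explicit the independence between steps that their proof uses through Bennett's inequality. Some such condition is needed, since one value of $X$ repeated at every step favors a solution as often as it harms it. We assume no independence between different branches.

### 3.3 Effect of Noise on One Decoding Step

Jensen's inequality gives the one-token bound

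$$
R_{v,a}\le\big(p_v(a)+(1-p_v(a))e^{X_{v,a}}\big)^{-1}. \tag{4}
$$

Let $\Delta$ and $\sigma^2$ be the mean and variance of $\ln(\epsilon+(1-\epsilon)e^X)$, and put

$$
\kappa_p(\theta)=-\ln\mathbb E\big(p+(1-p)e^X\big)^{-\theta}.
$$

The correct tokens at one prefix share a normalization, so (4) is usually not tight for all of them together. We therefore treat them jointly.

**Definition 2.** An *admissible step* $s$ consists of a distribution $p$ on $V$, a nonempty set $A\subseteq V$, and a law for the noise vector, such that $p_a\in[\epsilon,1-\epsilon]$ and $X_a$ has the law of $X$ for all $a\in A$. Write $\kappa_{s,a}(\theta)=-\ln\mathbb ER_a^\theta$, and define

$$
K(\theta,\beta)=\inf_s\Big[-\beta\ln\sum_{a\in A}e^{-\kappa_{s,a}(\theta)/\beta}\Big].
$$

At $\beta=0$ the bracket means $\min_{a\in A}\kappa_{s,a}(\theta)$. The *hardness exponent* is

$$
\gamma(r)=\sup_{0<\theta\le1,\ \ 0\le\beta\le1-\theta}\frac{K(\theta,\beta)-(1-\theta-\beta)\,r}{\theta}. \tag{5}
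$$

Steps with at most $1/\epsilon+1$ tokens suffice in the infimum. Indeed, merging the incorrect tokens and averaging their noise preserves each $X_a$ and can only increase each $R_a$.

## 4 Results

We begin with a moment bound that replaces the union bound.

**Lemma 1.** *Under Assumption 1, let $0<\theta\le1$ and $0\le\beta\le1-\theta$ satisfy $K(\theta,\beta)\ge0$. Then*

$$
\mathbb E\,G^{-\theta}\le e^{-K(\theta,\beta)L}\Big(\sum_{y\in S}\pi(y)^{\theta/(1-\beta)}\Big)^{1-\beta}\le e^{-K(\theta,\beta)L}\,N^{1-\theta-\beta}.
$$

See Appendix A for the proof. The middle expression involves a Rényi entropy of $\pi$ in place of $\ln N$, so it can be finite even when $N$ is infinite. Optimizing the lemma gives the best possible exponent.

**Theorem 1.** *The function $\gamma$ is convex and nonincreasing, tends to $\Delta$ as $r\to0$, and has a unique zero $r^*$, with $0<r^*<\min\{\Delta,\ln2\}$.*

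*(a) Let $0<r<r^*$ and $\delta\in(0,1)$. For every problem that satisfies Assumption 1 and has $N\le e^{rL}$, with probability at least $1-\delta$,*

$$
N(P,x)\ \ge\ \delta^{\Delta/r}\;e^{\gamma(r)L}\prod_{i=1}^kN(P,x_i).
$$

*(b) Let $r>0$ and $g>\gamma(r)$. There is a sequence of two-part problems that satisfy Assumption 1, with $L\to\infty$, $N\le e^{rL}$, and independent noise at different prefixes, such that with probability tending to one,*

$$
N(P,x)\ \le\ e^{gL}\,N(P,x_1)N(P,x_2).
$$

Appendix C contains the proof. For $r>r^*$ we may take $g<0$ in (b), and then a single context is exponentially better than separate agents. Thus $r^*$ is exactly the growth rate of the solution set up to which Assumption 1 guarantees exponential hardness.

The earlier theorem is recovered from one choice of $(\theta,\beta)$.

**Corollary 1.** *Suppose that $|X|\le M$. Let $c$ be the constant of Wolf et al., given by*

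$$
\frac1c=\frac{\sigma^2}{M^2}\big[(1+u)\ln(1+u)-u\big],\qquad u=\frac{3\Delta M}{4\sigma^2}.
$$

*Then Lemma 1 implies (1). Moreover, $\gamma(1/c)\ge\Delta/4+1/c$, and so $r^*>1/c$.*

This is proved in Appendix D.

### 4.1 The Exponent in Closed Form

Consider two tokens, with probabilities $\epsilon$ and $1-\epsilon$. Call a block correct if it uses the likely token in a fraction $q$ of its positions. The correct blocks form a Hamming sphere, whose growth rate is the binary entropy $h(q)=-q\ln q-(1-q)\ln(1-q)$. For $r=h(q)$ with $0<q\le\frac12$, the associated exponent is

$$
\bar\gamma(r)=\max_{0<\theta\le1}\frac{(1-q)\,\kappa_\epsilon(\theta)+q\,\kappa_{1-\epsilon}(\theta)-(1-\theta)\,r}{\theta}.
$$

These problems are nearly extremal for every vocabulary, and exactly extremal at small rates.

**Theorem 2.** *Let $0<r\le r^*$, and write $r=h(q)$ with $q<\frac12$.*

*(a) For every noise law, $\ \bar\gamma(r)-\frac{2q}{1-2q}\,\Delta\le\gamma(r)\le\bar\gamma(r)$.*

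*(b) For every $M$ there is $r_0(M)>0$ such that $\gamma(r)=\bar\gamma(r)$ whenever $|X|\le M$ and $r\le r_0(M)$. In particular, if $|X|\le M$ and $\Delta\le r_0(M)$, then $\gamma=\bar\gamma$ on all of $(0,r^*]$, and $r^*$ is the smallest zero of $\bar\gamma$.*

The proof appears in Appendix E. For any bounded noise law, the last condition holds once $\epsilon$ is small enough. The value of $r_0(M)$ that we obtain is very small, so part (a) is the one to use numerically. For $r\le0.01$, its error is below $0.003\,\Delta$.

### 4.2 Hardness Without Counting Solutions

By Theorem 1(b), a bound that ignores $N$ needs more information about the problem. Define

$$
\varphi(p)=\mathbb E\big(p+(1-p)e^X\big)^{-1},\qquad 0<p\le1.
$$

This function is strictly convex, and symmetry gives $p\varphi(p)+(1-p)\varphi(1-p)=1$. Since $\varphi(\frac12)=\varphi(1)=1$, it is below one on $(\frac12,1)$. On $(0,\frac12)$ it is decreasing and above one.

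Under Assumption 1, (2) and (4) already bound $\mathbb E[1/G]$ by the largest product of the factors $\varphi(p_v(a))$ along a solution. That bound pays for every unlikely correct token, even a harmless choice among many variable names. This cost disappears when the noise treats tokens alike.

**Assumption 2.** Given $\mathcal F_v$, the coordinates of $\xi_v$ on the support of $p_v$ are exchangeable, and the difference of any two of them has the law of $X$.

Independent, identically distributed logit noise is an example. Assumption 2 replaces Assumption 1 in this subsection, so correct tokens may have arbitrary probabilities.

At a prefix $v$, label the support of $p_v$ by $1,\dots,n$ in order of decreasing probability, breaking ties in favor of larger $\pi_v$. Define the *overconfidence ratio*

$$
\lambda_v=\max_{2\le j\le n}\frac{\pi_v(\{j,\dots,n\})}{p_v(\{j,\dots,n\})},
$$

with $\lambda_v=1$ if $n=1$. The condition $\lambda_v\le1$ says that successful generations use the model's top choices at least as often as generations in general do. If the top token is the only correct one, then $\lambda_v=0$. If the choice of token does not affect success, then $\lambda_v=1$.

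**Theorem 3.** *Under Assumption 2, define*

$$
\Delta_v=-\ln\Big[\lambda_v+(1-\lambda_v)_+\min\{1,\varphi(p_v(1))\}\Big],\qquad \Gamma=\inf_{y\in S}\sum_{v\prec y}\Delta_v.
$$

*For any finite or infinite solution set, $\mathbb E[1/G]\le e^{-\Gamma}$. Hence, with probability at least $1-\delta$,*

$$
N(P,x)\ \ge\ \delta\,e^{\Gamma}\prod_{i=1}^kN(P,x_i).
$$

For example, suppose that $\lambda_v\le1$ at all steps. Suppose also that every solution has at least $L'$ steps with $\lambda_v\le\frac12$ and $p_v(1)\in[p_*,1-\epsilon]$, where $p_*>\frac12$. Then

$$
\Gamma\ge\tfrac12\big(1-\max\{\varphi(p_*),\varphi(1-\epsilon)\}\big)L',
$$

and the gap is exponential in $L'$ for every $N$.

The next result also removes the length. Let $W_i=P_0(S\mid vi)$ be the probability of success after token $i$. Call the step *free* if $W_1=\dots=W_n$, and *well ranked* if $W_1\ge\dots\ge W_n$. Both properties depend only on the standalone sub-problem being decoded.

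**Theorem 4.** *Under Assumption 2, let $p_*\in(\frac12,1)$. Suppose that every step is either free, or well ranked with $p_v(1)\ge p_*$. Put $\rho=\varphi(1-p_*)>1$. Then $\mathbb E\,Q(S)\le P_0(S)^\rho$. Hence, with probability at least $1-\delta$,*

$$
N(P,x)\ \ge\ \delta\,\Big[\prod_{i=1}^kN(P,x_i)\Big]^{\rho}.
$$

Both theorems are proved in Appendix F. There we also give examples in which $G\to e^\Gamma$ in probability, and show that $\rho$ cannot be replaced by a number above $2\rho-1$. The exponent $\rho-1$ of the gap is therefore optimal within a factor of two.

### 4.3 Generation Complexity for General Problems

Suppose that the model first samples a decomposition $d=(x_1,\dots,x_k)$, with a fixed probability $P(d\mid x)$, and then implements it. Its success probability is $\sum_dP(d\mid x)Q_d(S_d)$, summed over the valid decompositions. Theorems 3 and 4 bound the expectation of each $Q_d(S_d)$, and the weights sum to at most one. Markov's inequality gives the following.

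**Corollary 2.** *If every valid decomposition satisfies Assumption 2, then with probability at least $1-\delta$,*

$$
N(P,x)\ge\delta\,\inf_d\Big[e^{\Gamma_d}\prod_iN(P,x_i)\Big].
$$

*If every valid decomposition satisfies the hypotheses of Theorem 4, the same holds with $\big[\prod_iN(P,x_i)\big]^\rho$ inside the infimum.*

Unlike Theorem 2 of Wolf et al., this places no restriction on the number of decompositions or solutions.

## 5 Numerical Illustration

We evaluate the formulas for $\epsilon=0.1$ and $X=\pm2$ with equal probabilities. This gives $\Delta\approx0.202$, close to the value reported by Wolf et al. The entries below are computed from the bounds and are not measurements of an LLM.

| Result | Rate $\ln N/L$ | Exponent of the gap |
|---|---|---|
| Bound (1) | below $0.0038$ | $0.050$ |
| Theorem 1 | tending to $0$ | $0.202$ |
| Theorem 1 | $0.001$ | $0.126$ |
| Theorem 1 | $0.0038$ | $0.057$ |
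| Theorem 1 | $r^*\approx0.0075$ | $0$ |
| Theorem 3, with all $\lambda_v\le1$ | unrestricted | $0.160$ per step whose only correct token has probability $0.9$ |

With $p_*=0.9$, Theorem 4 gives $\rho\approx2.33$. Two sub-problems that satisfy its hypotheses, each with pass rate $0.1$, have expected pass rate below $3\cdot10^{-5}$ in one context. In separate contexts their joint pass rate is $10^{-2}$.

## 6 Discussion

Symmetric logit noise guarantees compositional hardness up to the rate $r^*$ and no further, and Theorem 1 gives the exact exponent in that range. For richer solution sets, the outcome depends on how the model's preferences relate to correctness. On average, exchangeable noise moves probability from likely tokens to unlikely ones, which harms a model whose likely tokens are the better ones.

Several limitations remain. We have a closed form for (5) only in the range of Theorem 2(b). Theorems 3 and 4 use a noise assumption different from that of Wolf et al., and we have not tested their hypotheses on trained models. The exact best power in Theorem 4 is open.

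## References

- A. Anchan and N. Sen. Attention tax, handoff tax: A stylised model of when multi-agent LLM systems help. arXiv:2610.06069, 2026.
- J. Barral and X. Jin. On the action of multiplicative cascades on measures. arXiv:2006.12082, 2020.
- G. Bennett. Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* 57, 1962.
- J. D. Biggins. Chernoff's theorem in the branching random walk. *J. Appl. Probab.* 14, 1977.
- I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems.* Academic Press, 1981.
- B. Derrida and H. Spohn. Polymers on disordered trees, spin glasses, and traveling waves. *J. Stat. Phys.* 51, 1988.
- R. A. Howard. *Dynamic Programming and Markov Processes.* MIT Press, 1960.
- J.-P. Kahane and J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.* 22, 1976.
- B. Liu, L. Kong and J. Pei. Phase transition for budgeted multi-agent synergy. arXiv:2601.17311, 2026.
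- B. Mallein. Maximal displacement of a branching random walk in time-inhomogeneous environment. arXiv:1307.4496, 2013.
- M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.
- Y. Wolf, B. Rothberg, D. Shteyman and A. Shashua. Compositional hardness of code in large language models – a probabilistic perspective. arXiv:2409.18028, 2024.
- Z. Xu, S. Zhu, J. Wang, J. Wang, B. Athiwaratkun, C. Wang, J. Zou and C. Zhang. When does divide and conquer work for long context LLM? A noise decomposition framework. arXiv:2506.16411, 2025.

## A Proof of Lemma 1

Write $K=K(\theta,\beta)$. Since $\theta\le1$, (2) gives $G^{-\theta}\le\sum_y\pi(y)^\theta R(y)^\theta$. By monotone convergence, it suffices to bound this sum over a finite set $S'\subseteq S$.

For a prefix $v$ of a word in $S'$, define the following sums over the words $y\in S'$ that extend $v$:

$$
U_v=\sum_y\pi(y)^\theta R(y\mid v)^\theta,\qquad w_v=\sum_y\pi(y)^{\theta/(1-\beta)}.
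$$

We prove by backward induction that

$$
\mathbb E[U_v\mid\mathcal F_v]\le e^{-K(L-|v|)_+}\,w_v^{1-\beta}. \tag{6}
$$

If $v\in S'$, then $|v|\ge L$ and both sides equal $\pi(v)^\theta$.

Otherwise, $U_v=\sum_aR_{v,a}^\theta U_{va}$. Put $\phi_a=\mathbb E[R_{v,a}^\theta\mid\mathcal F_v]$. The conditional law of $\xi_v$ almost surely defines an admissible step, so $\|(\phi_a)_{a\in A_v}\|_{1/\beta}\le e^{-K}$. Since $R_{v,a}$ is $\mathcal F_{va}$-measurable, the induction hypothesis and Hölder's inequality give

$$
\mathbb E[U_v\mid\mathcal F_v]\le e^{-K(L-|v|-1)_+}\sum_a\phi_a\,w_{va}^{1-\beta}\le e^{-K(L-|v|-1)_+}\,e^{-K}\,w_v^{1-\beta}.
$$

As $K\ge0$, this proves (6). The empty prefix gives the first inequality of the lemma. The second follows from $\sum_y\pi(y)^\alpha\le N^{1-\alpha}$ for $0<\alpha\le1$. ∎

## B One-Step Estimates

For $0<\theta\le1$ and $r=h(q)$ with $0<q\le\frac12$, put

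$$
d(\theta)=\kappa_{1-\epsilon}(\theta)-\kappa_\epsilon(\theta),\qquad F_r(\theta)=\kappa_\epsilon(\theta)+q\,d(\theta)-(1-\theta)r.
$$

Thus $\bar\gamma(r)=\max_\theta F_r(\theta)/\theta$. Also put $\Delta_{1/2}=\mathbb E\ln\cosh(X/2)$.

We use the Gibbs formula, in which $\nu$ ranges over distributions on $A$ and $H$ is Shannon entropy:

$$
-\beta\ln\sum_{a\in A}e^{-\kappa_{s,a}/\beta}=\min_\nu\Big[\sum_a\nu(a)\kappa_{s,a}-\beta H(\nu)\Big]. \tag{7}
$$

**Lemma 2.**

1. *The map $p\mapsto\kappa_p(\theta)$ is concave, $d(\theta)>0$, and $K(\theta,0)=\kappa_\epsilon(\theta)\le\theta\Delta$. Also $\kappa_\epsilon(\theta)/\theta\to\Delta$ as $\theta\to0$.*
2. *We have $0<\Delta<\Delta_{1/2}$. The average $\frac12(\kappa_\epsilon(\theta)+\kappa_{1-\epsilon}(\theta))$ is at most $\theta\Delta-\theta^2\Delta_{1/2}$, and is strictly less than $(1-\theta)\ln2$.*
3. *For $0\le\beta\le1-\theta$, we have $K(\theta,\beta)-(1-\theta-\beta)r\le F_r(\theta)$. In particular, $\gamma\le\bar\gamma$.*
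4. *If $F_r(\theta)\ge0$, then $r/\Delta\le\theta\le\Delta/\Delta_{1/2}$ and $(1-2q)\,d(\theta)\le2\theta(1-\theta)\Delta$.*

By part 1, $F_r(\theta)/\theta\to-\infty$ as $\theta\to0$, so the maximum defining $\bar\gamma$ is attained.

*Proof.* Let $f_0(z)=\epsilon+(1-\epsilon)e^z$ and $f_1(z)=1-\epsilon+\epsilon e^z=e^zf_0(-z)$. The even part of $\ln f_0$ is

$$
\mathrm{ev}(z)=\tfrac12\ln\big(1+4\epsilon(1-\epsilon)\sinh^2(z/2)\big),
$$

and symmetry gives $\Delta=\mathbb E\,\mathrm{ev}(X)$.

*Part 1.* The function $p\mapsto(p+(1-p)e^z)^{-\theta}$ is log-convex, and expectations preserve log-convexity. This proves concavity. Pairing $X$ with $-X$ gives

$$
e^{-\kappa_\epsilon(\theta)}-e^{-\kappa_{1-\epsilon}(\theta)}=\tfrac12\,\mathbb E\Big[\big(e^{\theta|X|}-1\big)\big(f_1(|X|)^{-\theta}-f_0(|X|)^{-\theta}\big)\Big]>0. \tag{8}
$$

So $d>0$, and $\kappa_p\ge\kappa_\epsilon$ on $[\epsilon,1-\epsilon]$. By (4), $K(\theta,0)\ge\kappa_\epsilon(\theta)$.

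Consider the *binary step*, with probabilities $(\epsilon,1-\epsilon)$, noise $(-X/2,X/2)$, and both tokens correct. It is admissible, and its two values of $\kappa_{s,a}$ are $\kappa_\epsilon$ and $\kappa_{1-\epsilon}$. This gives equality. The bound by $\theta\Delta$ is Jensen's inequality. The limit follows by dominated convergence, since $\ln f_0(X)$ is integrable and bounded below.

*Part 2.* For $z\ne0$ we have $0<\mathrm{ev}(z)<\ln\cosh(z/2)$, which gives the first claim. By Cauchy–Schwarz and symmetry,

$$
e^{-(\kappa_\epsilon+\kappa_{1-\epsilon})/2}\ge\mathbb E\big(f_0(X)f_1(X)\big)^{-\theta/2}=\mathbb E\big[\cosh(\theta X/2)\,e^{-\theta\,\mathrm{ev}(X)}\big].
$$

Concavity of $\tanh$ on $[0,\infty)$ gives $\ln\cosh(\theta z)\ge\theta^2\ln\cosh z$. By Jensen's inequality, the right side is therefore at least $\exp(\theta^2\Delta_{1/2}-\theta\Delta)$.

For the last claim, $\sqrt{f_0(z)f_1(z)}<(1+e^z)/2$ when $z\ne0$. So the middle expression strictly exceeds

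$$
2^\theta\,\mathbb E(1+e^X)^{-\theta}\ge2^\theta\,\mathbb E(1+e^X)^{-1}=2^{\theta-1}.
$$

*Part 3.* Apply (7) to the binary step with $\nu=(1-q,q)$.

*Part 4.* By part 2, $F_r(\theta)\ge0$ implies

$$
(\tfrac12-q)\,d+(1-\theta)r\le\theta\Delta-\theta^2\Delta_{1/2}\le\theta(1-\theta)\Delta.
$$

Both terms on the left are nonnegative. Hence $\theta\le\Delta/\Delta_{1/2}<1$, and the other two bounds follow. ∎

## C Proof of Theorem 1

**Properties of $\gamma$.** By (5), $\gamma$ is a supremum of nonincreasing affine functions. Lemma 2(1) and $K(\theta,\beta)\le K(\theta,0)$ give, for every $\theta$,

$$
\frac{\kappa_\epsilon(\theta)-(1-\theta)r}{\theta}\le\gamma(r)\le\Delta.
$$

So $\gamma$ is finite, convex and nonincreasing, and it tends to $\Delta$ at zero. By Lemma 2(2,3), $\gamma(\ln2)\le\bar\gamma(\ln2)<0$. Hence it has a unique zero $r^*\in(0,\ln2)$. Since $\bar\gamma(r^*)\ge0$, Lemma 2(4) gives $r^*\le\Delta^2/\Delta_{1/2}<\Delta$.

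**Proof of (a).** Take any $(\theta,\beta)$ at which the quotient in (5) has a positive value $g$. Then $K(\theta,\beta)>0$, and $\theta\ge r/\Delta$ by Lemma 2(3,4). Lemma 1 gives $\mathbb EG^{-\theta}\le e^{-\theta gL}$. By Markov's inequality,

$$
\Pr\big(G<\delta^{\Delta/r}e^{gL}\big)\le\delta^{\theta\Delta/r}\le\delta.
$$

Now let $g$ approach $\gamma(r)$.

**Proof of (b).** We choose a mixture of steps, build a block of correct words from it, and show that the noise amplifies enough concatenations of these words.

*Step 1: the mixture.* Let $T=\{(\theta,\beta):\theta,\beta\ge0,\ \theta+\beta\le1\}$. For an admissible step $s$ and a distribution $\nu$ on its correct tokens, define

$$
f_{s,\nu}(\theta,\beta)=\sum_a\nu(a)\kappa_{s,a}(\theta)-\beta H(\nu)-(1-\theta-\beta)r-\theta g.
$$

This function is concave on $T$. It is continuous there because $0<R_a\le1/\epsilon$.

At each point of $T$, some $f_{s,\nu}$ is negative. For $\theta>0$, this follows from (7) and $g>\gamma(r)$. For $\theta=0$, take the binary step with uniform $\nu$.

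By compactness, there are finitely many pairs $(s_i,\nu_i)$ with $\max_T\min_if_{s_i,\nu_i}<0$. For a continuous concave–convex function on a product of compact convex sets, the maximum and minimum may be exchanged (Sion, 1958). Hence there is a probability vector $(w_i)$ with $\sum_iw_if_{s_i,\nu_i}<0$ on all of $T$.

Put

$$
\Lambda(\theta)=-\sum_{i,a}w_i\nu_i(a)\kappa_{s_i,a}(\theta),\qquad \bar H=\sum_iw_iH(\nu_i).
$$

Taking $\beta=0$ and $\beta=1-\theta$ shows that $\Lambda(\theta)+(1-\theta)\min\{\bar H,r\}>-\theta g$ on $[0,1]$. In particular, $\bar H>0$. By compactness, we can choose $0<r_1<r_2<\min\{\bar H,r\}$ such that

$$
\Lambda(\theta)+(1-\theta)r_1>-\theta g\qquad\text{for all }\theta\in[0,1]. \tag{9}
$$

*Step 2: the problems.* For large $n$, choose nonnegative integers $n_{i,a}=nw_i\nu_i(a)+O(1)$ with sum $n$, where $a$ ranges over the correct tokens of $s_i$. In a block of $n$ positions, assign $\sum_an_{i,a}$ positions to step $s_i$.

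There are $e^{n\bar H-o(n)}$ words that use each token $a$ exactly $n_{i,a}$ times in the positions of $s_i$. Let $B$ consist of any $\lceil e^{nr_2}\rceil$ of them. For large $n$ we have $2\le|B|\le e^{nr}$. All words $b\in B$ have the same noiseless probability, and all $R(b)$ have the same law.

Repeat this block $j\ge2$ times, with independent noise at all prefixes. Let $S_1=B^{\lfloor j/2\rfloor}$ and $S_2=B^{\lceil j/2\rceil}$. Assumption 1 holds, $L=jn$, and $N\le e^{rL}$. The gap $G_j$ satisfies

$$
\frac1{G_j}=|B|^{-j}\sum_{y\in B^j}R(y). \tag{10}
$$

*Step 3: amplified blocks.* The function $\Lambda$ is convex and smooth on $(0,\infty)$, and it is continuous at zero with $\Lambda(0)=0$. Let $I(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$. Convexity gives $0\le I(\theta)\le\Lambda(2\theta)-2\Lambda(\theta)$, so $I(\theta)\to0$ as $\theta\to0$.

Let $\theta_*$ be the largest $\theta\in(0,1]$ with $I(\theta)\le r_1$. Write $u=\Lambda'(\theta_*)$ and $I=I(\theta_*)$. Either $\theta_*=1$ or $I=r_1$. In both cases, (9) gives

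$$
u-I=\frac{\Lambda(\theta_*)+(1-\theta_*)r_1}{\theta_*}>-g.
$$

Fix $\eta>0$ with $2\eta<r_2-r_1$ and $u-I-3\eta>-g$. Call a word $b\in B$ *good* if $\ln R(b)\ge n(u-\eta)$.

Consider the law with density $R(b)^{\theta_*}/\mathbb ER(b)^{\theta_*}$. Under it, the summands of $\ln R(b)$ remain independent and have finitely many distributions, all integrable. So $\ln R(b)/n\to u$ in probability. Also $\mathbb ER(b)^{\theta_*}=e^{n\Lambda(\theta_*)+O(1)}$. Changing measure back on the event $|\ln R(b)-nu|\le n\eta$ gives, for large $n$,

$$
\Pr(b\text{ is good})\ge e^{-n(I+2\eta)}.
$$

Fix such an $n$. The expected number of good words is then $\mu\ge|B|e^{-n(I+2\eta)}>1$.

*Step 4: concatenation.* Let $Z_j$ count the words of $B^j$ all of whose blocks are good. This is a Galton–Watson process with bounded offspring and mean $\mu>1$. The martingale $Z_j/\mu^j$ is bounded in $L^2$, so its limit is positive with positive probability. On that event, (10) gives

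$$
\liminf_j\frac1{jn}\ln\frac1{G_j}\ge u-I-3\eta>-g.
$$

Let $z<1$ be the probability that $\limsup_j(jn)^{-1}\ln G_j\ge g$. For each first block $b$, we have

$$
\frac1{G_{j+1}}\ge\frac{R(b)}{|B|\,G_j^{(b)}},
$$

where the sequences $(G_j^{(b)})_j$ are independent copies of $(G_j)_j$. Since $R(b)>0$, it follows that $z\le z^{|B|}$. Thus $z=0$, and $\Pr(G_j\le e^{gjn})\to1$. ∎

## D Proof of Corollary 1

Let $\mathrm{od}$ be the odd part of $\ln f_0$. For $z\ge0$, we have $z/2\le\mathrm{od}(z)\le z$. The lower bound follows from $f_0(z)\ge f_1(z)$, and the upper bound holds because $\ln f_0$ is 1-Lipschitz.

By symmetry, $\sigma^2\ge\mathbb E\,\mathrm{od}(X)^2\ge\mathbb EX^2/4$. Since $\Delta\le\Delta_{1/2}\le\mathbb EX^2/8$, we get $\Delta\le\sigma^2/2$.

The centered variable $Y=\Delta-\ln f_0(X)$ satisfies

$$
Y\le\mathrm{ev}(M)-\ln f_0(-M)=\mathrm{od}(M)\le M.
$$

For a centered variable $Y\le M$ with variance $\sigma^2$, Bennett (1962) gives $\ln\mathbb Ee^{\theta Y}\le\frac{\sigma^2}{M^2}(e^{\theta M}-1-\theta M)$. Take $\theta=\ln(1+u)/M$, which is at most $3\Delta/(4\sigma^2)\le3/8$. Substitution yields

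$$
\kappa_\epsilon(\theta)\ge\frac{\theta\Delta}4+\frac1c.
$$

With $\beta=0$, this gives $\gamma(1/c)\ge\Delta/4+1/c$. Lemma 1 and Markov's inequality give $\Pr(G<e^{\Delta L/4})\le Ne^{-L/c}$, which is (1).

For $\beta=0$, Lemma 1 also follows directly from (4) when the weighted noises along each solution are independent copies of $X$. So this derivation needs no more independence than the original proof. ∎

## E Proof of Theorem 2

Let $\theta$ attain the maximum in $\bar\gamma(r)$, and suppress it from the notation. Since $\bar\gamma(r)\ge\gamma(r)\ge0$, Lemma 2(4) applies.

**Proof of (a).** The upper bound is Lemma 2(3). Taking $\beta=0$ in (5) gives

$$
\gamma(r)\ge\bar\gamma(r)-\frac{qd}\theta\ge\bar\gamma(r)-\frac{2q}{1-2q}\,\Delta.
$$

**Proof of (b).** Put

$$
c_M=\frac{e^{-7M}}{128(2+M)},\qquad \ell=\ln\frac{1-q}q,\qquad\beta=\frac d\ell.
$$

Choose $r_0(M)$ so that $r\le r_0(M)$ implies $\ell\ge2/c_M$. Then $q\le\frac14$. Since $\Delta\le M$, Lemma 2(4) gives $d\le4M(1-\theta)$, so $\beta\le1-\theta$.

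For an admissible step, write $z_a=(\kappa_{s,a}-\kappa_\epsilon)/d$. We will prove that

$$
\sum_{a\in A}e^{-\ell z_a}\le1+e^{-\ell}. \tag{11}
$$

Since $r=\ln(1+e^{-\ell})+q\ell$, this gives $K(\theta,\beta)\ge\kappa_\epsilon+qd-\beta r$. Substituting in (5) then gives $\gamma(r)\ge\bar\gamma(r)$. The final sentence of (b) follows from $r^*<\Delta$.

To prove (11), we show that further correct tokens force a loss in (4), unless the step has only two tokens.

*Step 1: a bound on $d$.* Let $m_2=\mathbb EX^2$. For $0\le z\le M$,

$$
e^{\theta z}-1\le\theta ze^M,\qquad f_1(z)^{-\theta}-f_0(z)^{-\theta}\le\theta(1-2\epsilon)ze^M.
$$

Together with (8) and $e^{-\kappa_{1-\epsilon}}\ge e^{-M}$, these give $d\le\frac12e^{3M}\theta^2(1-2\epsilon)m_2$.

For $|z|\le M$, we also have $\mathrm{ev}(z)\le2\epsilon\sinh^2(z/2)$ and $\ln\cosh(z/2)\ge\frac12e^{-M}\sinh^2(z/2)$. Hence $\theta\le\Delta/\Delta_{1/2}\le4\epsilon e^M$, and

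$$
d\le2e^{4M}\theta\,\epsilon(1-2\epsilon)\,m_2. \tag{12}
$$

*Step 2: the loss in Jensen's inequality.* Shift the noise so that $\sum_jp_j\xi_j=0$. Then $\xi_b=-(1-p_b)X_b$ for $b\in A$. Fix $a\in A$ and let $\zeta_j=\xi_j-p_aX_a$. We have $\sum_{j\ne a}p_j\zeta_j=0$ and

$$
\frac1{R_a}=p_a+(1-p_a)e^{X_a}+e^{X_a}\sum_{j\ne a}p_j\big(e^{\zeta_j}-1-\zeta_j\big).
$$

The function $\psi(z)=z^2/(2+|z|)$ is even and convex, and is at most $|z|$. It is also at most $e^z-1-z$. For negative $z$, this last inequality is equivalent to $\tanh(|z|/2)\le|z|/2$.

Let $J$ be any random variable with

$$
0\le J\le\min\Big\{2M,\ \sum_{j\ne a}p_j\psi(\zeta_j)\Big\}.
$$

Then $1/R_a\ge(p_a+(1-p_a)e^{X_a})(1+e^{-M}J)$, and $e^{-M}J\le1$. For $0\le t\le1$ we have $(1+t)^{-\theta}\le1-\theta t/4$. Since $(p_a+(1-p_a)e^{X_a})^{-\theta}$ lies in $[e^{-M},e^M]$, it follows that

$$
\kappa_{s,a}\ge\kappa_{p_a}+\tfrac14e^{-3M}\theta\,\mathbb EJ.
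$$

Put $t_a=(p_a-\epsilon)/(1-2\epsilon)\in[0,1]$. Concavity gives $\kappa_{p_a}\ge\kappa_\epsilon+t_ad$. With (12),

$$
z_a\ge t_a+\frac{e^{-7M}\,\mathbb EJ}{8\epsilon(1-2\epsilon)m_2}. \tag{13}
$$

*Step 3: two choices of $J$.* Let $b\ne a$ be correct, and put $\eta_b=1-p_a-p_b$. Then $\zeta_b=-(1-p_b)X_b-p_aX_a$, so $|\zeta_b|\le2M$. If $\eta_b>0$, we have the convex combination

$$
X_b=\frac{\eta_b}{1-p_b}\Big(-\frac{\zeta_b}{\eta_b}\Big)+\frac{p_a}{1-p_b}(-X_a).
$$

Both $X_b$ and $-X_a$ have the law of $X$. Apply the convex function $\psi(u\,\cdot)$, take expectations and rearrange. For $0<u\le1$ this gives

$$
\mathbb E\,\psi(u\zeta_b/\eta_b)\ge\mathbb E\,\psi(uX)\ge\frac{u^2m_2}{2+M}.
$$

The first choice is $J=\sum_{b\in A\setminus\{a\}}p_b\psi(\zeta_b)$. It satisfies

$$
\mathbb EJ\ge\frac{m_2}{2+M}\sum_{b\in A\setminus\{a\}}p_b\eta_b^2. \tag{14}
$$

The second choice is $J=\eta_b\,\psi(p_b\zeta_b/\eta_b)$ for a single $b$. It is at most $p_b|\zeta_b|\le2M$. By Jensen's inequality, it is also at most $\sum_{j\ne a,b}p_j\psi(\zeta_j)$. It satisfies

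$$
\mathbb EJ\ge\frac{m_2}{2+M}\,\eta_bp_b^2. \tag{15}
$$

If $\eta_b=0$, then (15) holds with $J=0$.

*Step 4: proof of (11).* If $|A|=1$, the claim follows from $z_a\ge0$.

Suppose that $A=\{a,b\}$ with $p_a\le\frac12$. Then $\max\{\eta_b,p_b\}\ge\frac14$, so (14) or (15) gives $\mathbb EJ\ge\epsilon\eta_bm_2/(4(2+M))$. Since $\eta_b/(1-2\epsilon)=1-t_a-t_b$, (13) yields

$$
z_a\ge t_a+c_M(1-t_a-t_b)\ge c_M(1-t_b).
$$

If also $p_b\le\frac12$, then both $z_a$ and $z_b$ are at least $c_M/2$, and the sum in (11) is at most $2/e$. Otherwise $w=1-t_b$ lies in $[0,\frac12]$, and the sum is at most

$$
e^{-c_M\ell w}+e^{-\ell(1-w)}.
$$

This is convex in $w$. It equals $1+e^{-\ell}$ at $w=0$ and is at most $2/e$ at $w=\frac12$, so (11) holds.

Finally, suppose that $|A|=m\ge3$, and let $p_a\le\frac12$. Apart from the most likely one, each of the other correct tokens has $p_b\le(1-p_a)/2$, and hence $\eta_b\ge\frac14$. By (13) and (14), $z_a\ge c_M(m-2)$. At most one token has $p_a>\frac12$, and it has $z_a\ge t_a\ge\frac12$. The sum in (11) is thus at most

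$$
me^{-2(m-2)}+e^{-\ell/2}\le3e^{-2}+e^{-1}<1.\qquad∎
$$

## F Proofs of Theorems 3 and 4

Fix a prefix $v$, with its tokens ordered as in Section 4.2. Write $p_i=p_v(i)$ and $\bar R_i=\mathbb E[R_{v,i}\mid\mathcal F_v]$, so that $\sum_ip_i\bar R_i=1$. The one-step bounds below are trivial when $n=1$, so let $n\ge2$.

**Lemma 3.** *Under Assumption 2, $\bar R_1\le\dots\le\bar R_n$ and $\bar R_1\le\min\{1,\varphi(p_1)\}$.*

*Proof.* All expectations are conditional on $\mathcal F_v$. Let $Z=\sum_lp_le^{\xi_l}$, and let $Z'$ be the same sum with $\xi_i$ and $\xi_j$ swapped. For $i<j$, exchangeability gives

$$
\bar R_j-\bar R_i=\frac12\,\mathbb E\Big[(e^{\xi_j}-e^{\xi_i})\Big(\frac1Z-\frac1{Z'}\Big)\Big]=\frac{p_i-p_j}2\;\mathbb E\,\frac{(e^{\xi_j}-e^{\xi_i})^2}{ZZ'}\ge0.
$$

In particular, $\bar R_1\le1$. By convexity of $t\mapsto1/t$,

$$
R_{v,1}\le\sum_{j\ge2}\frac{p_j}{1-p_1}\cdot\frac1{p_1+(1-p_1)e^{\xi_j-\xi_1}}.
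$$

The right side has expectation $\varphi(p_1)$. ∎

**Proof of Theorem 3.** Summation by parts, Lemma 3 and the definition of $\lambda_v$ give

$$
\begin{aligned}
\sum_i\pi_v(i)\bar R_i&=\bar R_1+\sum_{j\ge2}(\bar R_j-\bar R_{j-1})\,\pi_v(\{j,\dots,n\})\\
&\le\bar R_1+\lambda_v(1-\bar R_1)\ \le\ e^{-\Delta_v}.
\end{aligned} \tag{16}
$$

Fix a finite set $S'\subseteq S$. Let $U_v=\sum_y\pi(y\mid v)R(y\mid v)$, summed over the words $y\in S'$ that extend $v$. Then $U_v=1$ for $v\in S'$, and otherwise $U_v=\sum_i\pi_v(i)R_{v,i}U_{vi}$. Backward induction with (16) gives

$$
\mathbb E[U_v\mid\mathcal F_v]\le\max_{y\in S',\ v\preceq y}\exp\Big(-\sum_{v\preceq u\prec y}\Delta_u\Big).
$$

Take $v$ empty and let $S'$ increase to $S$. By (2), $\mathbb E[1/G]\le e^{-\Gamma}$. Markov's inequality completes the proof. ∎

**Proof of Theorem 4.** Let $\bar Q(i)=p_i\bar R_i$, which is a probability distribution. We claim that

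$$
\sum_i\bar Q(i)\,W_i^\rho\le\Big(\sum_ip_iW_i\Big)^\rho=P_0(S\mid v)^\rho. \tag{17}
$$

At a free step this is an equality. At any other step, Lemma 3 gives, for $j\ge2$,

$$
\frac{\bar Q(\{j,\dots,n\})}{p(\{j,\dots,n\})}\ge\frac{1-p_1\bar R_1}{1-p_1}\ge\frac{1-p_1\varphi(p_1)}{1-p_1}=\varphi(1-p_1)\ge\rho.
$$

By Bernoulli's inequality, each initial segment $T_j=\{1,\dots,j\}$ therefore satisfies

$$
\bar Q(T_j)\le1-\rho\,(1-p(T_j))\le p(T_j)^\rho.
$$

Since the step is well ranked, $W=\sum_jb_j\mathbf 1_{T_j}$ with all $b_j\ge0$. Minkowski's inequality gives

$$
\|W\|_{L^\rho(\bar Q)}\le\sum_jb_j\,\bar Q(T_j)^{1/\rho}\le\sum_jb_j\,p(T_j)=\sum_ip_iW_i,
$$

which is (17).

For a finite set $S'\subseteq S$, backward induction with (17) gives $\mathbb E[Q(S'\mid v)\mid\mathcal F_v]\le P_0(S\mid v)^\rho$. Take $v$ empty, let $S'$ increase to $S$, and apply Markov's inequality. ∎

**Sharpness.** Use two tokens, with independent copies of the noise $(-X/2,X/2)$ at all prefixes. Let the first sub-problem accept every word of length $m$, with both tokens of probability $\frac12$. Let the second have a single solution, consisting of $L'$ tokens of probability $p_*$. Both theorems apply, and $e^{-\Gamma}=\varphi(p_*)^{L'}$.

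Here $1/G=\sum_{w\in\{0,1\}^m}Q(w)Y_w$, where $Y_w$ is the product of the last $L'$ ratios after the prefix $w$. The variables $Y_w$ are bounded, independent and identically distributed, with mean $e^{-\Gamma}$. They are also independent of the weights $Q(w)$. Therefore $\mathbb E[1/G]=e^{-\Gamma}$, and

$$
\operatorname{Var}(1/G)=\operatorname{Var}(Y_w)\,\Big(\mathbb E\,\frac{1+e^{2X}}{(1+e^X)^2}\Big)^m\longrightarrow0\qquad\text{as }m\to\infty.
$$

So $G\to e^\Gamma$ in probability. Equivalently, $N(P,x)\to[N(P,x_1)N(P,x_2)]^\alpha$, where $\alpha=\ln(p_*\varphi(p_*))/\ln p_*$. As $L'$ is arbitrary, Theorem 4 cannot hold with a power above $\alpha$.

Finally, put $b=1-p_*$. Then $1-\rho b=p_*\varphi(p_*)\ge\frac12$, because $p\varphi(p)$ is increasing. Hence

$$
\alpha-1=\frac{\ln\big(1+\frac{(\rho-1)b}{1-\rho b}\big)}{-\ln(1-b)}\le\frac{\rho-1}{1-\rho b}\le2(\rho-1).\qquad∎
$$
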